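\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Adversarial Training of Arbitrary Models\\ under Stealthy Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deployed predictor may receive features that have been falsified, with probability $\gamma$, by an attacker who knows the defence. For linear models with a fixed energy detector, the resulting risk was recently shown to be convex. We give a convex program that trains the detector and the recovery model around any nominal model, for regression and multiclass classification. The risk of its solution exceeds that of the best possible defence by at most $1-\gamma$ times the clean excess risk of the nominal model, and this factor is sharp. A $k$-parameter version is learned from $n$ clean samples at the rate $k\log(n)/n$, which is optimal up to the logarithm. For Gaussian regression we attain the minimax rate, whereas the energy detector can lose a factor of order $d_u/\log d_u$ with $d_u$ unprotected features, at every threshold.
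\end{abstract}

\section{Introduction}
A predictor is usually fitted to trustworthy records and then applied to measurements that others can tamper with. Discarding every exposed measurement is safe but wasteful when attacks are rare. The designer must therefore decide how far to rely on such measurements, and must do so from clean data alone.

The usual defences are adversarial training against small perturbations \cite{goodfellow} and detection, which an informed attacker can evade \cite{carlini}. Eriksson, Zachariah and Teixeira \cite{source} combine the two. They switch between two linear models using an energy detector, show that the worst attack is stealthy, and derive convex formulas for the risk \cite[Props.~1--3]{source}. Their detector is fixed before training, and they leave more general models and detectors open. When the distribution is known, the form of the best defence has been studied in several fields. Huber \cite{huber} showed that censoring the likelihood ratio is minimax for two contaminated hypotheses, Efron and Morris \cite{efron} introduced limited translation rules, and Ritov \cite{ritov} described minimax Bayes rules under gross errors in the data. Dworczak and Smolin \cite{trust} show that advice from a possibly misaligned source should be moved into a trust region; see also \cite{advice} for several advisers. The idea of clipping a prediction comes from this literature. Our concern is how to \emph{learn} the optimal defence from an imperfect model and finitely many samples.

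We let the detector monitor the output of the nominal model, and train the region in which that output is accepted. This gives (i) a convex formulation of the least risk over all detectors and models, valid even if the attacker chooses which features to corrupt, (ii) a sharp bound on the adversarial excess risk in terms of the clean excess risk, with a nearly optimal sampling error (Theorem~\ref{thm:main}), and (iii) for Gaussian regression, the minimax rate and an unbounded improvement over \cite{source}.

\textit{Notation:} The Euclidean norm is $\|\cdot\|$, $t_+=\max\{t,0\}$, and logarithms are natural. Inequalities, maxima and infima of vectors are componentwise. We write $x_P$ for the coordinates of $x$ indexed by $P$, and $G$ for a standard normal variable.

\section{Problem Formulation}
The features $x$ lie in a Borel set $\cX\subseteq\mathbb{R}^d$, and a \emph{model} is a Borel map $f:\cX\to\cV$. We treat two cases. In \emph{regression}, $y\in\cV=\mathbb{R}$, $\E[y^2]<\infty$, and
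\[
\ell(v,y)=(y-v)^2,\qquad D(u,v)=(u-v)^2 .
\]
In \emph{classification}, $y\in\{1,\dots,K\}$, $\cV$ is the probability simplex, and
\[
\ell(v,y)=-\log v_y,\qquad D(u,v)=\sum_i u_i\log\frac{u_i}{v_i}.
\]
For $K=2$ this is the logistic loss. Let $m(x)$ be the conditional mean of $y$, or the vector of conditional class probabilities. The clean risk is
\[
L(f)=\E[\ell(f(x),y)]=L^*+\Delta(f),
\]
where $L^*=L(m)$ and $\Delta(f)=\E[D(m(x),f(x))]$.

\begin{definition}
Fix sets $P_1,\dots,P_N\subseteq\{1,\dots,d\}$ and $\gamma\in(0,1)$. With probability $\gamma$, an attacker who knows $f$, $x$ and $y$ replaces $x$ by any point of
\[
\cZ(x)=\{z\in\cX: z_{P_j}=x_{P_j}\text{ for some }j\}.
\]
The \emph{risk} of $f$ is
\begin{equation}
R(f)=(1-\gamma)L(f)+\gamma\,\E\Big[\sup_{z\in\cZ(x)}\ell(f(z),y)\Big],
\end{equation}
and $R^*$ is its infimum over all models.
\end{definition}

The supremum is universally measurable, so $R$ is well defined, and $R$ is convex in $f$. Any combination of a detector, a nominal model and a recovery model is itself a model. By Jensen's inequality, randomising the prediction does not help. Hence no defence has risk below $R^*$.

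The setting of \cite{source} is $N=1$, where $x$ splits into $d_p$ protected features $x_p$ and $d_u$ unprotected features $x_u$. Larger $N$ covers, for instance, an attacker who may corrupt any two sensors.

\begin{definition}\label{def:energy}
Let $N=1$ and $\cX=\mathbb{R}^d$, and let $\xi$ be the whitened error of the best linear prediction of $x_u$ from $x_p$. The \emph{energy-switched} regression models of \cite{source}, with threshold $\tau>0$, are
\[
f(x)=\vartheta^\top x_p+\mathbf{1}\{\|\xi\|^2\le\tau\}\,\omega^\top\xi .
\]
Their loss under attack is $(|y-\vartheta^\top x_p|+\sqrt\tau\|\omega\|)^2$ \cite[Prop.~2]{source}.
\end{definition}

Our aim is to approach $R^*$ by convex optimisation, given clean samples and an arbitrary \emph{nominal model} $f_0$ with $\Delta(f_0)<\infty$, such as a trained neural network.

\section{Theoretical results}
We first describe the regions in which a prediction is accepted. Put $Cv=(v,-v)$ in regression and $Cv=v$ in classification, and let
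\[
T(\beta)=\{v\in\cV: Cv\ge\beta\}.
\]
In regression we write $\beta=(l,-h)$, so that $T(\beta)=[l,h]$. In classification, $\beta>0$ sets a floor for each class probability. When $T(\beta)\ne\emptyset$, define $v=\Pi_\beta(u)$ in the two cases by
\begin{equation}\label{eq:proj}
v=\min\{h,\max\{l,u\}\},\qquad v_i=\max\{\beta_i,\lambda u_i\}.
\end{equation}
Here $\lambda\in(0,1]$ makes $\sum_iv_i=1$. It exists by continuity, and $v$ is unique by monotonicity in $\lambda$.

Set $\mu=2((l-u)_+,(u-h)_+)$ in regression and $\mu_i=1/\lambda-u_i/v_i$ in classification. Then $\mu\ge0$ and $\mu^\top(Cv-\beta)=0$. The tangent inequality for $D(u,\cdot)$ at $v$ gives, for $v'\in T(\beta')$,
\begin{equation}\label{eq:kkt}
D(u,v')-D(u,v)\ge\mu^\top C(v'-v)\ge\mu^\top(\beta'-\beta).
\end{equation}
In particular, $\Pi_\beta(u)$ minimises $D(u,\cdot)$ over $T(\beta)$.

\begin{definition}
An \emph{envelope} is a tuple $b=(b^1,\dots,b^N)$ of Borel functions such that $b^j(z)$ depends only on $z_{P_j}$ and, with $\bar b=\max_jb^j$, the set $T(\bar b(z))$ is nonempty for all $z\in\cX$. In regression, $b^j=(l^j,-h^j)$ must be square integrable. In classification, its entries must be positive with integrable logarithms. The \emph{switched model} of $b$ is
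\[
f_b(z)=\Pi_{\bar b(z)}(f_0(z)).
\]
\end{definition}

Thus the detector fires when $f_0(z)\notin T(\bar b(z))$, and recovery returns the closest accepted prediction. Define
\[
a_b(x,y)=\max_j\max\{y-l^j(x),h^j(x)-y\},\quad\Psi(a)=a^2
\]
in regression, and
\[
a_b(x,y)=\min_jb^j_y(x),\quad\Psi(a)=-\log a
\]
in classification. For $f\in\{f_0,m\}$, let
\begin{equation}\label{eq:objective}
\begin{split}
q_f(b;x,y)={}&(1-\gamma)D\big(f(x),\Pi_{\bar b(x)}(f(x))\big)\\
&+\gamma\Psi(a_b(x,y)),
\end{split}
\end{equation}
and $Q_f(b)=\E[q_f(b;x,y)]$, which is finite. The training objective is $Q_{f_0}$. Its first term compares the switched model with the nominal prediction instead of the label, and this is what makes it convex.

\begin{proposition}\label{prop:convex}
The envelopes form a convex set on which $q_f(\cdot\,;x,y)$ is convex. Moreover,
\begin{align}
R(f_b)&\le(1-\gamma)L(f_b)+\gamma\E[\Psi(a_b)],\label{eq:cert}\\
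R^*&=(1-\gamma)L^*+\inf_bQ_m(b).\label{eq:exact}
\end{align}
\end{proposition}
\begin{proof}
Let $b_t=(1-t)b+tb'$ with $t\in[0,1]$. If $v\in T(\bar b(x))$ and $v'\in T(\bar b'(x))$, then $(1-t)v+tv'\in T(\bar b_t(x))$. The integrability conditions are also preserved, so $b_t$ is an envelope. The map $b\mapsto a_b$ is convex and nonnegative in regression, and concave and positive in classification. Therefore
\begin{equation}\label{eq:path}
\begin{split}
q_f(b_t;x,y)\le{}&(1-\gamma)D(f(x),(1-t)v+tv')\\
&+\gamma\Psi((1-t)a_b+ta_{b'}).
\end{split}
\end{equation}
Taking $v,v'$ to be the two projections of $f(x)$ proves convexity.

If $z_{P_j}=x_{P_j}$, then $Cf_b(z)\ge b^j(z)=b^j(x)$, so $\ell(f_b(z),y)\le\Psi(a_b(x,y))$. This proves \eqref{eq:cert}. The choice $f_0=m$ gives ``$\le$'' in \eqref{eq:exact}.

Conversely, let $f$ be any model and $B>1$. In regression, clipping $f$ to $[-B,B]$ adds at most $\E[(|y|-B)_+^2]$ to its risk. In classification, replacing $f_i$ by $(1-1/B)f_i+1/(BK)$ adds at most $-\log(1-1/B)$. Both costs vanish as $B\to\infty$, so we may assume that $f$ has been modified in this way. Put
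\begin{equation}\label{eq:range}
b^j(x)=\inf\{Cf(z):z\in\cX,\ z_{P_j}=x_{P_j}\}.
\end{equation}
This is a universally measurable function of $x_{P_j}$. We make it Borel by lowering its entries to $-B$, respectively $1/(BK)$, on a Borel null set of values of $x_{P_j}$. Then $f(z)\in T(\bar b(z))$ for every $z$, so $b$ is an envelope. Also $\Psi(a_b)=\sup_{z\in\cZ(x)}\ell(f(z),y)$ almost surely. The minimising property of $\Pi$ now yields $R(f)\ge(1-\gamma)L^*+Q_m(b)$.
\end{proof}

The bound \eqref{eq:cert} covers detected and stealthy attacks alike. Suppose that $N=1$, $\cX=\mathbb{R}^d$, and $f_0$ is a linear or binary logistic model that depends on $x_u$. Then $f_0$ reaches both ends of the accepted interval, so \eqref{eq:cert} is an equality attained by a stealthy attack, as in \cite[Prop.~1]{source}.

For a class $\cB$ of envelopes, define
\[
R_\cB=(1-\gamma)L^*+\inf_{b\in\cB}Q_m(b).
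\]
This equals $R^*$ when $\cB$ contains all envelopes. By the last step of the proof, $R_\cB\le R(f)$ whenever the envelope \eqref{eq:range} of $f$ lies in $\cB$. In regression, the intervals $\vartheta^\top x_p\pm r$ therefore already give a benchmark at least as good as every energy-switched model, at every threshold.

Formula \eqref{eq:exact} involves the unknown $m$. The next lemma controls the effect of using $f_0$ in its place. For fast rates we use constants $(\varepsilon,\eta)$ as follows.

\smallskip
\noindent\textbf{Condition A.} In classification, $(\varepsilon,\eta)=(0,1)$ and nothing is assumed. In regression, $y$, $f_0$ and all endpoints $l^j,h^j$ take values in $[0,1]$, $\varepsilon>0$ is arbitrary, and $\eta=\varepsilon/(4+4\varepsilon)$.

\begin{lemma}\label{lem:key}
Fix envelopes $b,b'$ and a point $(x,y)$ at which $D_0=D(m(x),f_0(x))$ is finite. Suppressing $(x,y)$, let
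\begin{align*}
\Gamma&=(1-\gamma)D(m,f_b)+\gamma\Psi(a_b)-q_m(b'),\\
S&=\lim_{t\downarrow0}\frac{q_{f_0}(b)-q_{f_0}((1-t)b+tb')}{t}.
\end{align*}
Then
\begin{equation}\label{eq:slow}
\Gamma\le(1-\gamma)D_0+S.
\end{equation}
Under Condition A, we also have $1+\eta S>0$ and
\begin{equation}\label{eq:fast}
\Gamma\le(1+\varepsilon)(1-\gamma)D_0+\eta^{-1}\log(1+\eta S).
\end{equation}
\end{lemma}
\begin{proof}
The limit exists in $(-\infty,\infty]$ by convexity. Write $u=f_0(x)$, $v=\Pi_{\bar b}(u)$, $v'=\Pi_{\bar b'}(m)$, $a=a_b$ and $a'=a_{b'}$. Then $\Gamma=(1-\gamma)\Gamma_1+\gamma\Gamma_2$, where
\[
\Gamma_1=D(m,v)-D(m,v'),\qquad\Gamma_2=\Psi(a)-\Psi(a').
\]
With $f=f_0$ and these $v,v'$, inequality \eqref{eq:path} is an equality at $t=0$. Differentiating its right side there gives
\[
S\ge Z:=(1-\gamma)Z_1+\gamma Z_2,
\]
where $Z_1=-\nabla_vD(u,v)^\top(v'-v)$ and $Z_2=\Psi'(a)(a-a')$. It suffices to prove the claims with $Z$ in place of $S$.

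In classification, $1+Z_1=\sum_iu_iv_i'/v_i>0$ and $1+Z_2=a'/a>0$. Thus $\Gamma_2=\log(1+Z_2)$, and Jensen's inequality gives
\[
\Gamma_1-D_0=\sum_{i:m_i>0}m_i\log\frac{u_iv_i'}{m_iv_i}\le\log(1+Z_1).
\]
By concavity, $\Gamma-(1-\gamma)D_0\le\log(1+Z)\le Z$.

In regression, $Z_1=2(u-v)(v'-v)$ and $Z_2=2a(a-a')$. For every $\varepsilon\ge0$,
\begin{align*}
\Gamma_1&=Z_1+2(m-u)(v'-v)-(v'-v)^2\\
&\le(1+\varepsilon)D_0+Z_1-\tfrac{\varepsilon}{1+\varepsilon}(v'-v)^2,\\
\Gamma_2&=Z_2-(a-a')^2 .
\end{align*}
Taking $\varepsilon=0$ proves \eqref{eq:slow}. Under Condition A we have $Z_1^2\le4(v'-v)^2\le4$, $Z_2^2\le4(a-a')^2\le4$ and $\eta<1/4$. The two subtracted terms are therefore at least $\eta Z_1^2$ and $\eta Z_2^2$, and $|\eta Z_i|\le1/2$. Since $t-t^2\le\log(1+t)$ for $t\ge-1/2$, we get $Z_i-\eta Z_i^2\le\eta^{-1}\log(1+\eta Z_i)$. Concavity of the logarithm gives \eqref{eq:fast}.
\end{proof}

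The logarithm in \eqref{eq:fast} turns the learning of an envelope into a portfolio selection problem. Let $W\subset\mathbb{R}^k$ be nonempty, bounded, open and convex, and let $w\mapsto b_w$ be an affine map from $W$ to envelopes. Given clean samples $(x_t,y_t)_{t=1}^n$, start from $\Phi_0=1$ and set
\begin{equation}\label{eq:algorithm}
\begin{split}
w_t&=\frac{\int_Ww\,\Phi_{t-1}(w)\,dw}{\int_W\Phi_{t-1}(w)\,dw},\\
\phi_t(w)&=1+\eta\,g_t^\top(w_t-w),\qquad\Phi_t=\Phi_{t-1}\phi_t,
\end{split}
\end{equation}
where $g_t$ is a subgradient of $w\mapsto q_{f_0}(b_w;x_t,y_t)$ at $w_t$. The output is $\widehat f=n^{-1}\sum_{t=1}^nf_{b_{w_t}}$. This is Cover's universal portfolio \cite{cover}, applied to a gradient surrogate in the spirit of \cite{hazan}. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix any distribution of $(x,y)$, any sets $P_1,\dots,P_N$ and any nominal model $f_0$.

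(i) If $b$ minimises the convex function $Q_{f_0}$ over a convex class $\cB$ of envelopes, then
\begin{equation}\label{eq:main}
R(f_b)\le R_\cB+(1-\gamma)\Delta(f_0).
\end{equation}
For the class of all envelopes, this reads $R(f_b)-R^*\le(1-\gamma)(L(f_0)-L^*)$.

(ii) Let $\cB=\{b_w:w\in W\}$ satisfy Condition A. With $n$ independent clean samples, the output of \eqref{eq:algorithm} satisfies
\begin{equation}\label{eq:sample}
\begin{split}
\E[R(\widehat f)]\le{}&R_\cB+(1+\varepsilon)(1-\gamma)\Delta(f_0)\\
&+\frac{k\,(1+\log(1+n/k))}{\eta n}.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
For fixed envelopes $b,b'$, the bound \eqref{eq:cert} implies
\begin{equation}\label{eq:gap}
R(f_b)-(1-\gamma)L^*-Q_m(b')\le\E[\Gamma].
\end{equation}

(i) Let $b'\in\cB$. The quotients defining $S$ are integrable and increase as $t\downarrow0$. Their expectations are nonpositive because $b$ is a minimiser. By monotone convergence, $\E[S]\le0$. Combine \eqref{eq:slow} with \eqref{eq:gap} and take the infimum over $b'$.

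(ii) Suppose inductively that $\Phi_{t-1}>0$ on $W$, so that $w_t\in W$. For $w\in W$, let $\Gamma_t,S_t$ be the quantities of Lemma~\ref{lem:key} for $b=b_{w_t}$ and $b'=b_w$ at $(x_t,y_t)$. The subgradient inequality gives $S_t\le g_t^\top(w_t-w)$. Hence $\phi_t(w)>0$, which continues the induction, and
\begin{equation}\label{eq:round}
\Gamma_t\le(1+\varepsilon)(1-\gamma)D(m(x_t),f_0(x_t))+\frac{\log\phi_t(w)}{\eta}.
\end{equation}

We bound the sum of the last terms by the volume argument of \cite{blum}. Since $\phi_t$ is affine and $\phi_t(w_t)=1$, we have $\int_W\Phi_t=\int_W\Phi_{t-1}$, so $\int_W\Phi_n=\operatorname{vol}W$. Let $\rho=k/(n+k)$. The set $(1-\rho)w+\rho W\subseteq W$ has volume $\rho^k\operatorname{vol}W$. On this set $\Phi_n\ge(1-\rho)^n\Phi_n(w)$, because each $\phi_t$ is affine and positive. Therefore
\begin{align*}
\log\Phi_n(w)&\le k\log(1+n/k)+n\log(1+k/n)\\
&\le k(1+\log(1+n/k)).
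\end{align*}
Average \eqref{eq:round} over $t$ and take expectations. As $w_t$ is independent of $(x_t,y_t)$, we may apply \eqref{eq:gap} conditionally on $w_t$. Convexity of $R$ and the infimum over $w$ give \eqref{eq:sample}.
\end{proof}

For classification, \eqref{eq:sample} needs no bound on the features, the logits or the loss. In both cases, the sampling term is independent of the size of $f_0$. When $N=1$, a simple class also removes the gap between $R_\cB$ and $R^*$.

\begin{corollary}\label{cor:cells}
Let $N=1$, and in regression let $y,f_0\in[0,1]$. Partition the protected feature space into $M$ Borel cells. Let $\cB$ consist of the envelopes that are constant on each cell, with values in $U=\{(l,-h):0<l<h<1\}$ or $U=\{\beta>0:\sum_i\beta_i<1\}$. Then \eqref{eq:sample} holds with $k=2M$ or $k=KM$. If $x_p$ takes one value in each cell, then $R_\cB=R^*$. For every distribution, $R_\cB\to R^*$ along nested finite partitions that generate the Borel sets.
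\end{corollary}
\begin{proof}
Take $W=U^M$. By the proof of Proposition~\ref{prop:convex}, the infimum in \eqref{eq:exact} is approached by envelopes with values in the closure of $U$; in regression, clip $f$ to $[0,1]$, which costs nothing. Mix such an envelope with a fixed point of $U$. At an arbitrarily small cost, by convexity, its values then lie in a compact convex subset of $U$. If $x_p$ takes one value per cell, the result agrees almost surely with a member of $\cB$. In general, its cell averages lie in $\cB$ and converge to it almost surely, by martingale convergence. On the compact subset, $q_m$ is uniformly bounded and continuous in the value of the envelope. Dominated convergence finishes the proof.
\end{proof}

Thus $\E[R(\widehat f)]\to R^*$ whenever $\Delta(f_0)\to0$ and the partitions are refined in this way with $M=o(n)$. We next show that both error terms in Theorem~\ref{thm:main} are needed. We use the two-point bound behind Assouad's lemma:

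\smallskip
\noindent($*$) If two sample laws have Kullback--Leibler divergence at most $1/2$, and a real parameter differs by at least $2\zeta$ between them, then the mean squared error of any estimator, averaged over the two laws, is at least $\zeta^2/2$.
\smallskip

Indeed, the laws share mass at least $1/2$ by Pinsker's inequality, and the two squared errors always average at least $\zeta^2$.

\begin{proposition}\label{prop:sharp}
Let $\gamma<1/2$, $N=1$ and $y\in\{0,1\}$, with either loss.

(i) There are a distribution and an $f_0$ with $\Delta(f_0)>0$ such that $R(f)\ge R^*+(1-\gamma)\Delta(f_0)$ for every $f$ that depends on $x_u$ only through $f_0(x)$.

(ii) For $n\ge M$, there is a family of distributions with a common $m$, and with $x_p$ taking $M$ values, on which every learning rule has worst-case expected excess risk at least $\gamma^2M/(1400n)$.
\end{proposition}
\begin{proof}
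Identify a class prediction with its probability of $y=1$. Let $\widetilde x$ be the observation when each attack sets $x_u$ to $1-y$, and let $f^*(\widetilde x)=\E[y\mid\widetilde x]$. In both constructions below, $f^*(x_p,\cdot)$ is largest at $1$ and smallest at $0$, so this attack is the worst one for $f^*$. Every $f$ then satisfies
\begin{equation}\label{eq:saddle}
R(f)\ge R(f^*)+\E[D(f^*(\widetilde x),f(\widetilde x))],
\end{equation}
because the right side is the risk of $f$ under this particular attack. In particular $R(f^*)=R^*$.

(i) Use no protected features. Choose $\gamma/(1-\gamma)<p<1$ and define $\alpha\in(0,1/2)$ by
\[
\frac12+\alpha=\frac{(1-\gamma)p}{(1-\gamma)p+\gamma}.
\]
Let $\cX=\{0,1,\frac12\pm\alpha\}$ and $m(x)=x$. Give mass $p/2$ to each of $0$ and $1$, and mass $(1-p)/2$ to each other point. Then $f^*(1)=f^*(\frac12+\alpha)=\frac12+\alpha$ and $f^*(0)=f^*(\frac12-\alpha)=\frac12-\alpha$. Let $f_0(x)=x$ on $\{0,1\}$ and $f_0=\frac12$ elsewhere. An admissible $f$ takes one value $v$ on $\frac12\pm\alpha$, and the average of $D(\frac12\pm\alpha,v)$ is least at $v=\frac12$. These two points therefore contribute at least $(1-\gamma)\Delta(f_0)$ to the last term of \eqref{eq:saddle}.

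(ii) Let $\cX=\{1,\dots,M\}\times\{0,1\}$, with $x_p$ uniform and $y=x_u$. Given $x_p=i$, let $y=1$ with probability $p_i\in\{\frac12\pm\alpha\}$, where $\alpha=\sqrt{M/n}/8$. Then
\[
f^*(i,1)=\frac{(1-\gamma)p_i}{(1-\gamma)p_i+\gamma(1-p_i)}\ge p_i\ge f^*(i,0).
\]
The derivative of $f^*(i,1)$ in $p_i$ is at least $\gamma(1-\gamma)\ge\gamma/2$, so its two possible values differ by at least $\gamma\alpha$. Changing one $p_i$ gives a sample divergence of at most $(n/M)4\alpha^2/(\frac14-\alpha^2)\le4/15$. Also, $\widetilde x=(i,1)$ has probability at least $3/(8M)$, and $D(u,v)\ge(u-v)^2$. Averaging \eqref{eq:saddle} over all signs and using ($*$) gives an excess risk of at least $3\gamma^2\alpha^2/64\ge\gamma^2M/(1400n)$.
\end{proof}

For the remainder of this section we consider Gaussian regression, where the gain over \cite{source} can be computed. Let $N=1$, $\cX=\mathbb{R}^d$ and $d_u\ge1$, and let $(x,y)$ be centred and jointly Gaussian with $x$ nondegenerate. Put $c(x_p)=\E[y\mid x_p]$ and
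\[
s^2=\E[(m-c)^2],\quad\sigma^2=L^*,\quad\nu^2=s^2+\sigma^2 .
\]
Here $\nu^2$, assumed positive, is the least risk achievable by discarding $x_u$. Let $r^*$ minimise over $r\ge0$ the function
\begin{equation}\label{eq:F}
\begin{split}
F(s,\nu,r)={}&(1-\gamma)\E[(s|G|-r)_+^2]\\
&+\gamma\E[(\nu|G|+r)^2].
\end{split}
\end{equation}

\begin{proposition}\label{prop:gauss}
(i) The model $f^*$ that clips $m$ to $[c-r^*,c+r^*]$ is optimal, and $R^*=(1-\gamma)\sigma^2+F(s,\nu,r^*)$. We have $R^*<\nu^2$ exactly when $\gamma/(1-\gamma)<s/\nu$.

(ii) Let $\kappa=\Pr(\chi^2_{d_u+2}\le\tau)$. The least risk of an energy-switched model is
\begin{equation}\label{eq:energy}
R_\tau=\nu^2-\frac{\big((1-\gamma)\kappa s-\gamma\nu\sqrt{2\tau/\pi}\big)_+^2}{(1-\gamma)\kappa+\gamma\tau}.
\end{equation}
It equals $\nu^2$ for every $\tau$ once $\gamma/(1-\gamma)\ge(s/\nu)\sqrt{\pi/(2d_u)}$.

(iii) If $\sigma=0$, $d_u\ge2$ and $\gamma=1/d_u$, then for every $\tau$,
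\[
R_\tau/R^*\ge d_u/(6+8\log d_u).
\]
\end{proposition}
\begin{proof}
(i) Both $m-c$ and $y-c$ are centred Gaussians independent of $x_p$. Given $x_p$, the expectation of $q_m$ is thus convex in $(l,h)$ and unchanged by reflecting the interval about $c$. It is therefore minimised by an interval $c\pm r$, where it equals $F(s,\nu,r)$. Now apply \eqref{eq:cert} and \eqref{eq:exact}. The radius $r=0$ gives risk $\nu^2$, and $\partial_rF(s,\nu,0)=2\sqrt{2/\pi}\,(\gamma\nu-(1-\gamma)s)$. Convexity in $r$ gives the last claim.

(ii) The vector $\xi$ is standard normal and independent of $x_p$, and $m-c=\omega_*^\top\xi$ with $\|\omega_*\|=s$. The choice $\vartheta^\top x_p=c$ minimises the clean risk. It also minimises the attacked risk, since it minimises the variance of the centred Gaussian $y-\vartheta^\top x_p$. As $\E[\xi\xi^\top\mathbf{1}\{\|\xi\|^2\le\tau\}]=\kappa I$, the risk becomes
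\begin{multline*}
\nu^2-2(1-\gamma)\kappa\,\omega^\top\omega_*+2\gamma\nu\sqrt{2\tau/\pi}\,\|\omega\|\\
+((1-\gamma)\kappa+\gamma\tau)\|\omega\|^2 .
\end{multline*}
Aligning $\omega$ with $\omega_*$ and optimising its length gives \eqref{eq:energy}. Taking the trace in the identity for $\kappa I$ shows that $d_u\kappa\le\tau$. Hence $\kappa\le\sqrt\kappa\le\sqrt{\tau/d_u}$, and the numerator vanishes under the stated condition.

(iii) Here $s=\nu$ and $\gamma\tau\ge\kappa$, so $\nu^2-R_\tau\le\nu^2(1-\gamma)^2/(2-\gamma)\le\nu^2/2$. For $t\ge0$ we have $\E[(|G|-t)_+^2]\le e^{-t^2/2}$ and $\E[(|G|+t)^2]\le2+2t^2$. The radius $r=\nu\sqrt{2\log d_u}$ thus gives $R^*\le\nu^2(3+4\log d_u)/d_u$.
\end{proof}

For fixed $s/\nu$, the energy-switched model therefore gains nothing from $x_u$ beyond an attack probability of order $d_u^{-1/2}$. The optimal threshold does not depend on $d_u$. The optimum can also be learned without Condition A and without a logarithmic factor.

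Let $f_0$ and $\hat c$ be the least squares fits of $y$ on $x$ and on $x_p$. On the same sample, let $\hat s$ and $\hat\nu$ be the root mean squares of $f_0-\hat c$ and $y-\hat c$. Let $\hat r\ge0$ minimise $F(\hat s,\hat\nu,\cdot)$, and let $\widehat f_G$ clip $f_0$ to $\hat c\pm\hat r$.

\begin{proposition}\label{prop:rate}
For $n\ge2d+2$ and every $\gamma$,
\[
\E[R(\widehat f_G)]\le R^*+22\,\nu^2d/n .
\]
Conversely, fix $s,\sigma>0$ with $\gamma/(1-\gamma)<s/\nu$, and put $p=\Pr(s|G|\le r^*)>0$. For $n\ge d_u\sigma^2/(4s^2)$, every learning rule has expected excess risk at least $(1-\gamma)p^2\sigma^2(d-1)/(8n)$ on some Gaussian distribution with these $s,\sigma$.
\end{proposition}
\begin{proof}
Given the sample, put $e_c^2=\E_x[(\hat c-c)^2]$, $s_1^2=s^2+e_c^2$ and $\nu_1^2=\nu^2+e_c^2$. Apply \eqref{eq:slow} and \eqref{eq:gap} with $b=b'$ equal to the envelope $\hat c\pm\hat r$, so that $S=0$. This gives
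\[
R(\widehat f_G)\le(1-\gamma)(\sigma^2+\Delta(f_0))+F(s_1,\nu_1,\hat r).
\]
The function $F$ is jointly convex on $[0,\infty)^3$. Its two expectations have $2$-Lipschitz derivatives in $s$ and $\nu$, respectively. Expand at $(\hat s,\hat\nu,\hat r)$, bounding $F(s_1,\nu_1,\hat r)$ above by smoothness and $F(s_1,\nu_1,r^*)$ below by convexity. Since $\partial_rF(\hat s,\hat\nu,\hat r)(r^*-\hat r)\ge0$, we obtain
\begin{multline*}
F(s_1,\nu_1,\hat r)\le F(s_1,\nu_1,r^*)\\
+(1-\gamma)(s_1-\hat s)^2+\gamma(\nu_1-\hat\nu)^2 .
\end{multline*}
Either $r^*=0$ or $\partial_rF(s,\nu,r^*)=0$, and in both cases $\gamma r^*\le s\le\nu$. Also $\partial F/\partial(s^2)\le1-\gamma$ and $\partial F/\partial(\nu^2)\le\gamma+\gamma r/\nu$. Hence $F(s_1,\nu_1,r^*)\le F(s,\nu,r^*)+2e_c^2$. Using $|s_1-s|,|\nu_1-\nu|\le e_c$, we conclude that
\begin{equation}\label{eq:plugin}
\begin{split}
R(\widehat f_G)-R^*\le{}&\Delta(f_0)+4e_c^2+2(1-\gamma)(\hat s-s)^2\\
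&+2\gamma(\hat\nu-\nu)^2 .
\end{split}
\end{equation}

The inverse Wishart mean gives $\E[\Delta(f_0)]=\sigma^2d/(n-d-1)$ and $\E[e_c^2]=\nu^2d_p/(n-d_p-1)$. Both are at most $2\nu^2d/n$. Let $H,H_p$ be the projections onto the column spaces of the two designs, and let $\zeta,\zeta'$ be the sample vectors of $m-c$ and $y-m$. Then
\begin{align*}
\sqrt n\,\hat s&=\|\zeta-H_p\zeta+(H-H_p)\zeta'\|,\\
\sqrt n\,\hat\nu&=\|(I-H_p)(\zeta+\zeta')\|.
\end{align*}
In mean square, these differ from $\|\zeta\|$ and $\|\zeta+\zeta'\|$ by at most $s^2d_p+\sigma^2d_u$ and $\nu^2d_p$, respectively. Moreover, $\E[(\sqrt{\chi_n^2}-\sqrt n)^2]\le\E[(\chi^2_n-n)^2]/n=2$. So $\E[(\hat s-s)^2]$ and $\E[(\hat\nu-\nu)^2]$ are at most $(2d+4)\nu^2/n\le6\nu^2d/n$. Inserting these bounds in \eqref{eq:plugin} gives the constant $2+8+12=22$.

For the lower bound, let $x$ be standard normal and $m=\theta^\top x$. Give all but one coordinate of $\theta$ the values $\pm\alpha$, where $\alpha=\sigma/(2\sqrt n)$. The remaining coordinate is unprotected and is fixed so that $\|\theta_u\|=s$. The function $R(f)-(1-\gamma)\E[f^2]$ is convex and $f^*$ minimises $R$. Every $f$ of finite risk therefore satisfies
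\[
\frac{R(f)-R^*}{1-\gamma}\ge\E[(f-f^*)^2]\ge\|\E[fx]-\E[f^*x]\|^2,
\]
where the last step is Bessel's inequality. Gaussian integration by parts gives $\E[f^*x]=(\theta_p,p\theta_u)$. Changing one sign gives a sample divergence of $2n\alpha^2/\sigma^2=1/2$. By ($*$), each of the $d-1$ coordinates contributes at least $p^2\alpha^2/2$ on average over the signs.
\end{proof}

\section{Method}
Training has two stages. First, fit $f_0$ to part of the clean data by any method; this stage does not involve $\gamma$. Second, run \eqref{eq:algorithm} on the remaining data. By \eqref{eq:kkt}, $\mu$ is a subgradient of $\beta\mapsto D(u,\Pi_\beta(u))$, so $g_t$ follows from the chain rule. Each sample needs one evaluation of $f_0$, and no attacks have to be generated.

The integrals in \eqref{eq:algorithm} can be avoided when $W$ is a simplex, as it is for mixtures of $k+1$ given envelopes. The proof of \eqref{eq:sample} uses only that $w_t\in W$ is determined by the past, together with a bound on $\sum_t\log\phi_t(w)$. This sum is the regret of a portfolio whose asset returns are the values of $\phi_t$ at the vertices. The algorithm of \cite[Thms.~2.1 and~4.1]{jezequel} has interior iterates, regret $O(k\log(n+k))$ for all nonnegative returns, and running time polynomial in $k$ and $n$. It gives \eqref{eq:sample} with last term $O(k\log(n+k)/(\eta n))$. For Corollary~\ref{cor:cells}, run one copy per cell.

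The projection may act on many clean inputs. If alarms are costly, one can apply it silently and report only the largest violations. This meets any false alarm budget without changing the risk, although the predictor in use between alarms is then no longer linear.

\section{Numerical results}
Table~\ref{tab:risk} evaluates \eqref{eq:F} and \eqref{eq:energy}; it reports population risks, not simulations. We take $\sigma=0$ and give the energy detector a false alarm rate of $1\%$. The case $d_u=2$ is the synthetic distribution of \cite{source} with $x_p=(x_1,x_2)$, for which $\nu^2=0.72$. At $\gamma=0.01$ the envelope halves the risk already for $d_u=2$, and reduces it by a factor of four for $d_u=20$.

\begin{table}[h]
\centering
\caption{Risk relative to the risk $\nu^2$ of discarding $x_u$.}
\label{tab:risk}
\begin{tabular}{lccccc}
\hline
$\gamma$ & 0.01 & 0.05 & 0.1 & 0.2 & 0.3\\
\hline
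Energy-switched, $d_u=2$ & 0.19 & 0.56 & 0.79 & 0.97 & 1\\
Energy-switched, $d_u=20$ & 0.37 & 0.83 & 0.97 & 1 & 1\\
Envelope, any $d_u$ & 0.09 & 0.31 & 0.49 & 0.74 & 0.89\\
\hline
Share of clean inputs clipped & 0.07 & 0.22 & 0.35 & 0.56 & 0.72\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
Under these attacks, competing with every possible defence reduces to ordinary learning followed by one convex program. The reduction has a sharp constant and a nearly optimal sampling cost. Its guarantee depends on the quality of the nominal model, so with a badly misspecified $f_0$ it need not improve on \cite{source}; the two can then be compared on held-out data using \eqref{eq:cert}. It remains open to remove the factor $1+\varepsilon$ from the fast rate for regression, and to find small envelope classes that approach $R^*$ when $N$ is large.

\end{document}
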